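# HIGHER-ORDER ACCURACY OF RANK-SCORE INTERVALS AND ROBUST BIAS CORRECTION FOR CONDITIONAL QUANTILE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust bias correction gives confidence intervals for a conditional mean that are very accurate at the bandwidths used for estimation. Horowitz and Krishnamurthy (2017) left open whether it extends to conditional quantiles. First-order extensions have since been found. This paper obtains the higher-order accuracy for two-sided pointwise confidence sets that invert a rank-score test. The objective function is not smoothed, and no density is estimated.

Let the quantile function have Hölder smoothness $s$, and let the density of the $d$ covariates be bounded above and below. Suppose that the error distribution function is linear at zero up to a quadratic remainder, with a positive slope that is constant or has smoothness $s/2$ in the covariates. With polynomials of degree at least $s-1$ and bandwidth $h$, the coverage error is $O[(nh^d)^{-1}+nh^{d+2s}]$, as it is for means.

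The same argument shows that the usual rank-inversion interval in linear quantile regression has coverage error $O(n^{-1})$. This holds for bounded regressors satisfying a Cramér-type condition and errors as above with constant slope. An integer-valued regressor of interest may need a randomized continuity correction.

Key words: Quantile regression; regression rank scores; bias correction; coverage error; Edgeworth expansion

## 1. INTRODUCTION

Consider a random sample of size $n$ from the model

(1.1) $\quad Y=g(X)+\varepsilon;\qquad P(\varepsilon\le 0\mid X)=\tau,$

where $X\in\mathbb R^d$ is continuously distributed, $0<\tau<1$, and $g$ is unknown. The aim is a confidence interval for $g(x)$ whose coverage is very close to nominal when the bandwidth has the order ordinarily used for estimation.

At such a bandwidth, the bias of a local linear estimator is as large as its standard deviation. Horowitz and Krishnamurthy (2017) (hereinafter HK), following Hall and Horowitz (2013), widen the interval by an amount found with the bootstrap. Their pointwise band is designed to be conservative, and it gives up coverage at a fraction of the points $x$.

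For means there is a sharper solution. The robust bias correction of Calonico, Cattaneo, and Titiunik (2014) subtracts a bias estimate and adjusts the standard error. Calonico, Cattaneo, and Farrell (2018, 2022) (hereinafter CCF) justify it by its higher-order accuracy. For a corrected local linear estimator with $d=1$, the coverage error can be made $O(n^{-4/5})$ at interior points and $O(n^{-3/4})$ at boundary points. HK record the extension of the CCF method to quantiles as an open problem.

There are two obstacles. With $N$ observations in the estimation window, the linear approximation to a quantile estimator has relative error of order $N^{-1/4}$, whereas the CCF rates require calculations accurate to order $N^{-1}$. Also, a standard error requires an estimate of the error density, which brings in another bandwidth and another slowly decreasing error.

This paper overcomes both obstacles by inverting a rank-score test. Let $g$ have smoothness $s$. Let the error distribution function be linear at zero up to a quadratic remainder, with a positive slope that is constant or has smoothness $s/2$ in $x$. Under these conditions and the design conditions of Section 3, the two-sided coverage error is

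(1.2) $\quad O[(nh^d)^{-1}+nh^{d+2s}]$

at every point, including boundary points. For $d=1$, $s=4$ and $h\asymp n^{-1/5}$, this is $O(n^{-4/5})$. The bandwidth may be chosen by any rule that omits the observations near $x$. To first order, the confidence set is the bias-corrected Wald interval that would be used if the error density were known.

These results follow from a general theorem that also applies to parametric models. Under the conditions of Theorem 3.2, it shows that the rank-inversion interval of Koenker (1994) has coverage error $O(n^{-1})$. Those conditions allow bounded continuous regressors and independent errors whose density is positive and Lipschitz continuous near zero. I know of no earlier bound of this order for that interval with general nuisance regressors.

Regression rank scores and their first-order theory are due to Gutenbrunner and Jurečková (1992) and Gutenbrunner, Jurečková, Koenker, and Portnoy (1993). Qu and Yoon (2019) and Chiang, Hsu, and Sasaki (2019) prove first-order validity of robust bias correction for quantile effects. Goldman and Kaplan (2017) use local order statistics. For $d=1$, their interval has coverage error $O(n^{-2/3})$ and length of order $n^{-1/3}$. One could also apply CCF to the indicators $I(Y\le\theta)$, but this generally requires the error distribution function to be as smooth as $g$.

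In linear models, De Angelis, Hall, and Young (1993), Portnoy (2012), and Franguridi, Gafarov, and Wüthrich (2020) study higher-order properties of the unsmoothed estimator. Portnoy extends to regression, up to logarithms, the $n^{-2/3}$ coverage error of the Wald interval of Hall and Sheather (1988). Horowitz (1998) and Whang (2006) obtain refinements by smoothing, at the cost of a tuning parameter and further derivatives of the error density. Ronchetti and Sabolová (2016) develop saddlepoint tests. Chernozhukov, Hansen, and Jansson (2009) give finite-sample regions for the full coefficient vector, whose projections are conservative.

The proof here borrows three ideas. Koenker and Bassett (1978) condition on the observations that the fit interpolates. Portnoy (2012) combines their formula with a local expansion. Cox (1958) removes nuisance parameters from a logistic model by conditioning. The new step is to use the optimality condition of quantile regression as the conditioning event in Cox's argument.

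Section 2 describes the method, and Section 3 states the theorems. Section 4 gives examples, and Section 5 concludes. Proofs are in Section 6.

## 2. INFORMAL DESCRIPTION OF THE METHOD

The following heuristic explains why the linear approximation can be bypassed. Fit a quantile regression on nuisance regressors $Z_i$ with the parameter of interest held at its true value. The fit passes through a few observations. Given these, the indicators $S_i$ of negative residuals are independent Bernoulli variables, conditioned on the event that the fit is optimal. That event confines $\sum Z_iS_i$ to a set of bounded diameter.

Estimation error moves the Bernoulli probabilities away from $\tau$ by amounts of order $N^{-1/2}$. To first order, it adds a linear function of $Z_i$ to their logits. But $\sum Z_iS_i$ is sufficient for such a change, so the conditioning cancels it. What remains has only a quadratic effect on a two-sided test.

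Write $\rho_\tau(v)=v[\tau-I(v\le0)]$. Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution, where $0<\alpha<1$.

### 2.1 The Estimation Procedure

This version is for errors whose density at zero does not depend on $X$, as in the main model of HK. Fix a degree $M\ge1$.

**Step 1:** *Form the window.* Keep the $N$ observations with $|X_i-x|_\infty\le h$, and set $U_i=(X_i-x)/h$. Let $Z_i$ contain the monomials in $U_i$ of degrees $1,\dots,M$. Let $w_i$ be the residuals from the least-squares regression of the constant 1 on $Z_i$. If the monomials and the constant are collinear in the window, report the whole real line.

**Step 2:** *Fit under the null hypothesis.* For a trial value $\theta$ of $g(x)$, let $\hat\gamma(\theta)$ minimize $\sum_i\rho_\tau(Y_i-\theta-Z_i'\gamma)$.

**Step 3:** *Compute the scores.* Set $a_i=1$ if the $i$th residual is negative and $a_i=0$ if it is positive. For zero residuals, choose $a_i\in[0,1]$ so that

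(2.1) $\quad \sum_i Z_i(a_i-\tau)=0.$

This is the optimality condition for Step 2. The numbers $1-a_i$ are the regression rank scores.

**Step 4:** *Invert the test.* Put $W(\theta)=\sum_iw_i(a_i-\tau)$ and $\hat\sigma^2=\tau(1-\tau)\sum_iw_i^2$. Report

(2.2) $\quad \mathcal C(x)=\{\theta:\ W(\theta)^2\le z^2\hat\sigma^2\}.$

By (2.1), $W(\theta)=\sum_i(a_i-\tau)$. This is a subgradient of the minimized objective, which is convex in $\theta$. Hence $W$ is nondecreasing and $\mathcal C(x)$ is an interval.

For means, robust bias correction with a single bandwidth amounts to raising the degree of the polynomial. Thus $M=2$ or $M=3$ corresponds to correcting a local linear estimator.

### 2.2 Heteroskedasticity

If the error density at zero depends on $X$, take $M\ge2$ and make three changes.

First, let $Z_i$ contain only the monomials of degrees $1,\dots,p$, where $p=\lfloor M/2\rfloor$. Let $D_i$ contain those of degrees $1,\dots,M$, and let $w_i$ be the residuals of 1 on $D_i$. For $M=2$ or 3, the fit is now local linear and the bias is corrected in the score.

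Second, use

(2.3) $\quad \hat\sigma^2=\sum_iw_i^2\hat p_i(1-\hat p_i),\qquad \hat p_i=\tau+D_i'\Big(\sum_jD_jD_j'\Big)^{-1}\sum_jD_j(a_j-\tau).$

When $D_i=Z_i$, this is the variance in Step 4.

Third, retain in (2.2) only values of $\theta$ for which

(2.4) $\quad \big|\sum_i(a_i-\tau)\big|\le N/\log N.$

This excludes distant values. The resulting set need not be an interval, but Theorem 3.4 places it between two asymptotically equivalent intervals.

## 3. THEORETICAL RESULTS

The general theorem concerns independent responses $Y_1,\dots,Y_N$ and non-stochastic regressors

$$R_i=(A_i,D_i')'\in\mathbb R^{m+1},\qquad D_i=(Z_i',\tilde Z_i')'.$$

The coefficient $\theta$ of the scalar $A_i$ is tested. The coefficients of $Z_i\in\mathbb R^q$, $q\ge1$, are fitted. The block $\tilde Z_i$, which may be empty, holds the correction terms.

Obtain the scores from the quantile regression of $Y_i-\theta A_i$ on $Z_i$, as in Step 3. Let $w_i=A_i-D_i'\hat\pi$ be the least-squares residuals of $A_i$ on $D_i$. Define $W$ as in Step 4 and $\hat\sigma^2$ by (2.3).

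Some coordinates of $R_i$, such as an intercept or a dummy variable, are designated *integer coordinates* and must take integer values. There are three cases.

- (a) $A_i$ is not an integer coordinate.
- (b) $A_i\equiv1$, and it is the only integer coordinate. This is the case in Section 2.
- (c) Neither (a) nor (b) holds. In this case only, add to $W$ an independent variable $J$ that is uniform on $[-1/2,1/2]$ and is the same for all $\theta$.

Let $\mathcal T$ be the set of $t\in\mathbb R^{m+1}$ whose components in the integer coordinates lie in $[-\pi,\pi]$. Fix $L\ge1$. Let $\mathcal H(s)$ consist of the functions on $[0,1]^d$ whose derivatives through order $k=\lceil s\rceil-1$ are bounded by $L$ and whose $k$th derivatives are Hölder continuous with exponent $s-k$ and constant $L$.

**Assumption 1:** $|R_i|\le L$ for all $i$. For all $t\in\mathcal T$ with $|t|\le e^{\sqrt N}$,

$$N^{-1}\sum_i[1-\cos(t'R_i)]\ge L^{-1}\min(|t|^2,1).$$

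**Assumption 2:** The conditional distribution function $F(t\mid x)$ of $\varepsilon$ is continuous in $t$. For some $\beta\in(0,1]$ and all $t$ and $x$,

$$|F(t\mid x)-\tau-f(x)t|\le L|t|^{1+\beta},\qquad L^{-1}\le f(x)\le L.$$

**Assumption 3:** (i) The data are a random sample from (1.1). (ii) $X$ has support $[0,1]^d$ and a density between $L^{-1}$ and $L$ there. (iii) $g\in\mathcal H(s)$, where $0<s\le M+1$.

**Assumption 4:** Either $f$ is constant and the method of Section 2.1 is used, or $f\in\mathcal H(s/2)$ and the method of Section 2.2 is used.

**Assumption 5:** $0<h\le\bar h\le1/2$, where $\bar h$ is non-stochastic. The bandwidth $h$ depends only on the observations with $|X_i-x|_\infty>\bar h$.

Assumption 1 is a sample version of Cramér's condition. It is verified below for random designs. Assumption 2 holds with $\beta=1$ if the conditional distribution is continuous and has a positive Lipschitz density near zero, uniformly in $x$. Assumption 5 permits non-stochastic bandwidths. It also permits cross-validation or a plug-in rule applied with a neighborhood of $x$ left out.

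### 3.1 Accuracy of the Rank-Score Test

Subtract $\theta A_i$ from $Y_i$, so that the tested value is zero. Let $F_i$ be the distribution function of $Y_i$. If the fitted coefficient $\hat\gamma$ is not unique, take the lexicographically smallest one. This choice does not affect the scores. Define

$$e_i=F_i(Z_i'\hat\gamma)-\tau,\qquad \Delta^2=\min_b\sum_i(e_i-D_i'b)^2.$$

**Theorem 3.1:** Let Assumption 1 hold, and let the $Y_i$ be independent with continuous distribution functions. Then

$$\big|P(W^2\le z^2\hat\sigma^2)-(1-\alpha)\big|\le C\Big\{\frac1N+E\min\big(1,\ \Delta^2+N\max_ie_i^4\big)\Big\},$$

where $C$ depends only on $(\alpha,\tau,m,L)$. ∎

The theorem does not require a correctly specified model. Smoothing bias and heteroskedasticity enter only through the $e_i$.

For random regressors, the counterpart of Assumption 1 is

(3.1) $\quad |R|\le L,\qquad E[1-\cos(t'R)]\ge L^{-1}\min(|t|^2,1)\ \text{ for all }t\in\mathcal T.$

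For example, (3.1) holds for some $L$ if $R$ consists of an intercept and bounded regressors that have a joint density. Indicators for all but one category of a finite-valued variable may be added. See Section 6.1.

**Theorem 3.2:** Consider a random sample of size $n$ from $Y=\theta_0A+Z'\gamma_0+\varepsilon$. Let $R=(A,Z')'$ satisfy (3.1). Let Assumption 2 hold, conditionally on $R$, with constant $f$. Then the interval $\mathcal C=\{\theta:W(\theta)^2\le z^2\tau(1-\tau)\sum_iw_i^2\}$, with $W$ randomized in case (c), satisfies

$$|P(\theta_0\in\mathcal C)-(1-\alpha)|\le Cn^{-\beta}.$$

The same bound holds conditionally on the regressors, outside an event of probability at most $Ce^{-cn}$. The constants $C,c>0$ depend only on $(\alpha,\tau,\beta,q,L)$. ∎

For $\beta=1$ the error is $O(n^{-1})$. No better order should be expected from normal critical values. If $Z$ is just an intercept, the errors are independent of $A$, and $n\tau$ is an integer, then $W(\theta_0)$ in case (a) is the total of a simple random sample from the $w_i$. The expansion of its distribution has a term of order $n^{-1}$ (Robinson 1978).

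### 3.2 Coverage and Length for Conditional Quantiles

**Theorem 3.3:** Let Assumptions 2–5 hold with $\beta=1$. For every $n$ and every $x\in[0,1]^d$,

$$\big|P[g(x)\in\mathcal C(x)]-(1-\alpha)\big|\le C\,E\Big[\frac1{nh^d}+nh^{d+2s}\Big],$$

where $C$ depends only on $(\alpha,\tau,d,M,s,L)$. ∎

To describe the length, define

$$\bar g(x)=g(x)+\frac{\sum_iw_i[\tau-I(\varepsilon_i\le0)]}{f(x)\sum_iw_i^2},\qquad s_n(x)=\frac{[\tau(1-\tau)]^{1/2}}{f(x)(\sum_iw_i^2)^{1/2}}.$$

The first is the linear approximation to the local polynomial quantile estimator of degree $M$ with a uniform kernel (Chaudhuri 1991). The second is its standard deviation given the design and $h$, which has order $(nh^d)^{-1/2}$.

**Theorem 3.4:** Let the conditions of Theorem 3.3 hold. Suppose that $nh^d\to\infty$ and $nh^{d+2s}\to0$ in probability. For each $\delta\in(0,z)$, with probability approaching 1,

$$\{\theta:|\theta-\bar g(x)|\le(z-\delta)s_n(x)\}\subset\mathcal C(x)\subset\{\theta:|\theta-\bar g(x)|\le(z+\delta)s_n(x)\}.\qquad∎$$

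## 4. EXAMPLES

The bound (1.2) is smallest when $h\asymp n^{-1/(s+d)}$, and it is then $O(n^{-s/(s+d)})$. For $s=4$, this is the bandwidth order that minimizes the mean-square error of a local linear estimator, in every dimension. Table 1 gives three cases with $d=1$. Its entries follow from Theorems 3.3 and 3.4. No simulations are reported here.

**TABLE 1: ORDERS OF LENGTH AND COVERAGE ERROR**

| $s$ | $M$ | Bandwidth | Length | Bound on coverage error |
|---|---|---|---|---|
| 3 | 2 | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| 3 | 2 | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-3/4}$ |
| 4 | 3 | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-4/5}$ |

The first row has the smoothness and bandwidth order of HK. Coverage is asymptotically exact, and there are no exceptional points. The second and third rows match the boundary and interior rates of CCF.

At an interior point where the density of $X$ is continuous, both $M=2$ and $M=3$ give $w_i=1-\tfrac53U_i^2+o_p(1)$. The extra degree in the third row therefore costs nothing in first-order length. In the version of Section 2.2,

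$$W\approx\sum_i(a_i-\tau)-\tfrac53\sum_iU_i^2(a_i-\tau).$$

The first term is the local linear score, and the second is an explicit correction for its bias.

## 5. CONCLUSIONS

Under Assumptions 2–5 with $\beta=1$, robust bias correction attains the same orders of coverage error for conditional quantiles as for conditional means. It needs neither a smoothed objective function nor a density estimate. The reason is that optimality of the fit removes the leading effect of estimation error on the residual signs. The same mechanism gives error $O(n^{-1})$ for rank-inversion intervals in the linear models of Theorem 3.2 with $\beta=1$.

The coverage results are upper bounds for two-sided pointwise inference with a uniform kernel. They do not cover simultaneous bands or bandwidths that depend on the responses inside the window.

## 6. MATHEMATICAL APPENDIX: PROOFS OF THEOREMS

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the parameters listed in the relevant theorem. The coverage bounds are trivial for bounded $N$, so we take $N$ large.

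Letting $t\to0$ in Assumption 1 shows that the eigenvalues of $N^{-1}\sum R_iR_i'$ lie in $[c,C]$. Hence $|\hat\pi|\le C$, $|w_i|\le C$, and $\sum w_i^2\asymp N$.

We use the following maximal inequality (Pollard 1990, Sections 4 and 7). Let $\varphi_i(t)$ be independent processes with envelopes $\bar\varphi_i$, such that the set of vectors $(\varphi_1(t),\dots,\varphi_N(t))$ has bounded pseudodimension. Then for $k\ge1$,

(6.1) $\quad E\sup_t\big|\sum_i[\varphi_i(t)-E\varphi_i(t)]\big|^k\le C_kE\big(\sum_i\bar\varphi_i^2\big)^{k/2}.$

This applies to indicators of half-spaces, shifted and multiplied by quantities that do not depend on $t$. In particular,

(6.2) $\quad G=1+\sup_t\big|\sum_iR_i[I(Y_i\le R_i't)-F_i(R_i't)]\big|\quad$ satisfies $\quad EG^4\le CN^2.$

Subtracting $\theta A_i$ from $Y_i$ leaves $G$ unchanged.

### 6.1 Four Lemmas

**Lemma 6.1:** If the $R_i$ are a random sample satisfying (3.1), then Assumption 1 holds, with a larger $L$, with probability at least $1-Ce^{-cN}$.

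*Proof:* For $|t|\le1/L$, use $1-\cos(t'R_i)\ge(t'R_i)^2/4$ and apply Hoeffding's inequality to the entries of $N^{-1}\sum R_iR_i'$. For $|t|>1/L$, the expectation in (3.1) is at least $L^{-3}$. The sample mean is $L$-Lipschitz in $t$, so it suffices to control it on a net of $Ce^{(m+1)\sqrt N}$ points. Hoeffding's inequality and a union bound do so. Q.E.D.

For bounded $R$, (3.1) holds for some $L$ whenever $E[1-\cos(t'R)]$ is positive on $\mathcal T\setminus\{0\}$ and bounded away from zero for large $|t|$. Indeed, positivity makes $ERR'$ nonsingular, which handles small $t$, and compactness handles the rest.

Suppose that the integer coordinates are an intercept and possibly category indicators, as in Section 3.1. Suppose also that, within some category, the characteristic function of the other coordinates tends to zero at infinity. Its modulus is then below 1 away from the origin. This verifies both conditions when $t$ has a nonzero component outside the integer coordinates. For the remaining $t\in\mathcal T$, we have $t'R\in2\pi\mathbb Z$ almost surely only if $t=0$. This proves the examples given after (3.1).

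The next lemma describes the conditioning event. Call $H\subset\{1,\dots,N\}$ a *basis* if it has $q$ elements and the $Z_i$, $i\in H$, are linearly independent. Let $\gamma_H$ solve $Y_i=Z_i'\gamma_H$ for $i\in H$. For $i\notin H$, put $a_i=S_i=I(Y_i\le Z_i'\gamma_H)$. Define $a_H\in\mathbb R^q$ by (2.1).

**Lemma 6.2:** There are non-stochastic convex sets $Q_H$, with $(0,1)^q\subset Q_H\subset[0,1]^q$, such that almost surely exactly one basis satisfies $a_H\in Q_H$. For that basis, $\hat\gamma=\gamma_H$ and the $a_i$ are the scores.

*Proof:* By independence and continuity, almost surely no $\gamma_H$ interpolates an observation outside $H$. The minimizers form a compact set. The lexicographically smallest one interpolates some basis. Otherwise the objective would be linear, and hence constant, along a short segment centered at it. That basis is almost surely unique.

By (2.1), the directional derivative of the objective at $\gamma_H$ in direction $v$ is

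$$\sum_{i\in H}[I(Z_i'v>0)-a_i]Z_i'v.$$

The objective is convex and piecewise linear. Thus $\gamma_H=\hat\gamma$ exactly when this derivative is nonnegative for all $v$ and positive for all lexicographically negative $v$. These conditions are linear inequalities in $a_H$, so they define a convex set $Q_H$. They hold on the open cube and fail outside the closed cube. Q.E.D.

Let $\nu$ be the product of counting measure in the integer coordinates and Lebesgue measure in the others. Let $\nu_D$ be the corresponding measure for the coordinates of $D_i$. Write $\phi_\Omega$ for the $N(0,\Omega)$ density and $\phi$ for the standard normal density.

**Lemma 6.3:** Let Assumption 1 hold. Let $S_i$, $i\notin H$, be independent Bernoulli variables with means in $[\tau/2,(1+\tau)/2]$. Let $\Xi=\sum_{i\notin H}R_iS_i$ have mean $\mu$ and covariance $\Omega$. There is an odd polynomial $\Pi$, of degree at most 3 and with bounded coefficients, such that

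$$\psi(\xi)=\phi_\Omega(\xi-\mu)\{1+N^{-1/2}\Pi[N^{-1/2}(\xi-\mu)]\}$$

satisfies

(6.3) $\quad \Big|E\chi(\Xi)-\int\chi\psi\,d\nu\Big|\le CN^{-(m+3)/2}\int\chi\,d\nu+Ce^{-\sqrt N/4}$

for every function $0\le\chi\le1$ that has convex upper level sets and vanishes for $|\xi|>N^2$. The same holds for $\sum_{i\notin H}D_iS_i$, with $\nu_D$ and $m-1$ in place of $\nu$ and $m$.

*Proof:* Form $\Xi^*$ by adding independent $N(0,\epsilon^2)$ noise to each non-integer coordinate, where $\epsilon=e^{-\sqrt N/2}$. Its $\nu$-density is given by Fourier inversion over $\mathcal T$. We divide $\mathcal T$ into three regions.

The eigenvalues of $\Omega$ have order $N$. For $|t|\le N^{-1/3}$, a Taylor expansion of the cumulant function gives

$$Ee^{\mathrm it'(\Xi-\mu)}=e^{-t'\Omega t/2}\{1-\mathrm i\kappa(t)/6+O(N|t|^4+N^2|t|^6)\}.$$

Here $\kappa(t)$ is the third cumulant of $t'\Xi$, a cubic form with coefficients $O(N)$. The remainder integrates to $O(N^{-(m+3)/2})$. The two leading terms have inverse transform $\psi$ on $\mathbb R^{m+1}$, and their integral outside this region is smaller than any power of $N^{-1}$.

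A Bernoulli variable with mean $p$ satisfies $|Ee^{\mathrm iuS}|^2=1-2p(1-p)(1-\cos u)$. For $N^{-1/3}<|t|\le e^{\sqrt N}$, Assumption 1 therefore gives

$$|Ee^{\mathrm it'\Xi}|\le C\exp[-cN\min(|t|^2,1)].$$

For $|t|>e^{\sqrt N}$, use the characteristic function of the added noise. Each of these two regions contributes less than any power of $N^{-1}$. Hence the density of $\Xi^*$ is $\psi+O(N^{-(m+3)/2})$ uniformly, and in particular it is bounded.

By integrating over level sets, it suffices to prove (6.3) for the indicator of a convex set. The noise has norm at most $N\epsilon$, except with probability $Ce^{-cN^2}$. Outside that event, $\Xi$ and $\Xi^*$ can disagree about membership only if $\Xi^*$ is within $N\epsilon$ of the boundary of a section of the set with the integer coordinates fixed. These sections are convex and lie in a ball of radius $N^2$. The boundary neighborhoods therefore have total $\nu$-measure at most $N^C\epsilon$. This proves (6.3).

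For $D_i$, apply the same argument with the $A$-component of $t$ equal to zero. Q.E.D.

**Lemma 6.4:** Let Assumption 1 hold, and let $R_i^0$ be a subvector of $R_i$. Suppose that $Y_i=R_i^{0\prime}\gamma_0+b_i+\varepsilon_i$, where $|b_i|\le B$ and the distribution functions $F_{\varepsilon i}$ of the $\varepsilon_i$ satisfy the bounds in Assumption 2. Suppose that $\sum_i\rho_\tau(Y_i-R_i^{0\prime}\gamma)$ has a subgradient of norm $\Gamma$ at $\gamma$. There are constants $c_1,C_1>0$ such that, if $\omega=B+(G+\Gamma)/N\le c_1$, then $|\gamma-\gamma_0|\le C_1\omega$.

*Proof:* Suppose that $|\gamma-\gamma_0|>t=C_1\omega$. Let $v$ be the unit vector in the direction of $\gamma-\gamma_0$, and put $v_i=v'R_i^0$. Monotonicity of subgradients, applied at $\gamma$ and $\gamma_0+tv$, gives

$$\begin{aligned}\Gamma&\ge\sum_iv_i[I(\varepsilon_i\le tv_i-b_i)-\tau]\ \ge\ \sum_iv_i[F_{\varepsilon i}(tv_i-b_i)-\tau]-G\\&\ge N[ct-CB-C(t+B)^{1+\beta}]-G.\end{aligned}$$

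This is a contradiction if $C_1$ is large and then $c_1$ is small. Q.E.D.

### 6.2 Proof of Theorem 3.1

*Step 1: Reduction to cells.* Fix a basis $H$, and condition on $Y_i$, $i\in H$. Evaluate $e_i$ and $\Delta$ at $\gamma_H$, so that they are now constants. The $S_i$, $i\notin H$, are independent Bernoulli variables with means $p_i=\tau+e_i$. Write $\Xi=(\Xi_A,\Xi_D')'=\sum_{i\notin H}R_iS_i$.

Put $V=\sum_i\tilde Z_i(a_i-\tau)$, so that $\sum_iD_i(a_i-\tau)=(0',V')'$. The pair $(a_H,V)$ is an invertible affine function of $\Xi_D$. Apart from $J$, the difference $W-\Xi_A$ is also affine in $\Xi_D$. Each $\hat p_i$ is an affine function $\hat p_i(V)$ with slope $O(N^{-1})$.

Partition the range of $V$ into $O(N^m)$ unit cubes, and fix one with corner $v$. If $\tilde Z_i$ is empty, there is one cube and $v=0$. Let $\mathcal B$ be the set of $\xi_D$ for which $a_H\in Q_H$ and $V$ lies in this cube. It is convex and has bounded diameter. Define

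$$\eta=\max_i|e_i|+|v|/N,\qquad \zeta=N^{-1/2}+\Delta+N^{1/2}\eta^2,$$

and note that $\eta\le\zeta$. We show that

(6.4) $\quad \big|P(\Xi_D\in\mathcal B,\,W^2\le z^2\hat\sigma^2)-(1-\alpha)P(\Xi_D\in\mathcal B)\big|\le C\min(1,\zeta^2)P(\Xi_D\in\mathcal B)+Ce^{-\sqrt N/8}.$

This is trivial unless $\zeta$ is below a small constant. Assume that it is. Then $\eta\le N^{-1/4}$.

*Step 2: Logistic change of measure.* Write $e_i=D_i'b^*+r_i$, where $b^*$ is the least-squares coefficient and $\sum r_i^2=\Delta^2$. Write $\bar p_i=\hat p_i(v)=\tau+D_i'\bar b$. Both $b^*$ and $\bar b$ are $O(\eta)$. Set

$$\lambda=\frac{\bar b-b^*}{\tau(1-\tau)},\qquad \operatorname{logit}\tilde p_i=\operatorname{logit}p_i+D_i'\lambda.$$

A Taylor expansion gives $\tilde p_i=\bar p_i+r_i+O(\eta^2)$. Therefore

(6.5) $\quad \max_i|\tilde p_i-\tau|\le C\eta,\qquad \sum_i|\tilde p_i-\bar p_i|\le CN^{1/2}\zeta.$

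Let $\tilde P$ make the $S_i$ independent with means $\tilde p_i$. Let $\mu$, $\Omega$ and $\psi$ be the quantities of Lemma 6.3 under $\tilde P$. Because $\xi_D=\sum_iD_i\hat p_i(V)-\sum_{i\in H}D_ia_i$, (6.5) implies

(6.6) $\quad |\xi_D-\mu_D|\le CN^{1/2}\zeta\quad$ for $\xi_D\in\mathcal B$.

The likelihood ratio $dP/d\tilde P$ depends only on $\Xi_D$. By Jensen's inequality, it satisfies

$$\Lambda(\xi_D)=\frac{e^{-\lambda'\xi_D}}{\tilde Ee^{-\lambda'\Xi_D}}\le e^{-\lambda'(\xi_D-\mu_D)}.$$

On $\mathcal B$, therefore, $\Lambda\le\exp(CN^{1/4})$, and $\Lambda$ is constant up to a factor $1+O(\eta)$.

*Step 3: The density on a cell.* Replace the coordinate $\xi_A$ by $\xi_w=\xi_A-\hat\pi'\xi_D$. This transformation has determinant one. For $\xi_D\in\mathcal B$ we have $\xi_w=W+\tau\sum w_i+O(1)$. Also, $\sum w_i\bar p_i=\tau\sum w_i$, because $\sum w_iD_i=0$. By (6.5),

(6.7) $\quad \xi_w-\mu_w=W+O(N^{1/2}\zeta),$

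where the remainder depends only on $\xi_D$ and, in case (c), on $J$.

Let $\sigma^2=\sum w_i^2\bar p_i(1-\bar p_i)\asymp N$. By (6.5) and $\sum w_iD_i=0$,

$$\Omega_{ww}=\sigma^2+O(N^{1/2}\zeta),\qquad \Omega_{wD}=O(1+N\eta).$$

Since $N^{-1/2}\le\zeta$ and $\eta\le\zeta$, it follows that

(6.8) $\quad \Omega_{ww}-\Omega_{wD}\Omega_{DD}^{-1}\Omega_{Dw}=\sigma^2[1+O(\zeta^2)].$

Factor $\phi_\Omega$ into the marginal density of $\xi_D$ and the conditional density of $\xi_w$. By (6.6), the marginal factor is $c_N[1+O(\zeta^2)]$, where $c_N=\phi_{\Omega_{DD}}(0)\asymp N^{-m/2}$. By (6.6)–(6.8), the conditional factor is a normal density in $W$ with mean $O(\sigma\zeta)$ and variance $\sigma^2[1+O(\zeta^2)]$. The argument of $\Pi$ has $D$-component $O(\zeta)$ and $w$-component $N^{-1/2}W+O(\zeta)$.

Hence, for $\xi_D\in\mathcal B$ and $|W|\le2z\sigma$,

(6.9) $\quad \psi(\xi)=\dfrac{c_N}{\sigma}\,\phi\Big(\dfrac W\sigma\Big)\Big\{1+\Pi_0\Big(\dfrac W\sigma\Big)+O(\zeta^2)\Big\}.$

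Here $\Pi_0$ is an odd polynomial of degree at most 3. Its coefficients are $O(\zeta)$ and depend only on $\xi_D$ and $J$. In the same way, the approximating density that Lemma 6.3 gives for $\Xi_D$ is $c_N[1+O(\zeta^2)]$ on $\mathcal B$.

*Step 4: Integration.* On $\mathcal B$ we have $\hat\sigma^2=\sigma^2+O(1)$. The acceptance event therefore lies between two events $\{|W|\le\ell\}$ with constants $\ell=z\sigma[1+O(N^{-1})]$. Fix such an $\ell$ and a point $\xi_D\in\mathcal B$. Integrate (6.9) over the values of $\xi_A$ for which $|W|\le\ell$.

In case (a), the odd term vanishes and the integral is $c_N[1-\alpha+O(\zeta^2)]$.

In cases (b) and (c), $W$ runs over a translate of the integers. Let $k$ be the number of its points in $[-\ell,\ell]$. The midpoint rule has error $O(N^{-1})$ here, since there are $O(N^{1/2})$ terms and $\sigma^{-1}\phi(W/\sigma)[1+\Pi_0(W/\sigma)]$ has second derivative $O(N^{-3/2})$. Within distance 1 of $\pm\ell$, this function equals $\sigma^{-1}\phi(z)[1+O(\zeta)]$. The sum is therefore

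$$c_N\big[1-\alpha+\sigma^{-1}\phi(z)(k-2\ell)+O(\zeta^2)\big].$$

We have $|k-2\ell|\le1$, and $k$ has mean $2\ell$ if the translate is uniformly distributed modulo 1. In case (c), averaging over $J$ thus removes the term in $k-2\ell$.

In case (b), $W-\xi_A$ equals $\sum_{i\in H}a_i$ plus a function of $V$. Under normalized Lebesgue measure on $\mathcal B$, the vector $a_H$ is uniform on the unit cube and independent of $V$. Since $q\ge1$, the translate is again uniform modulo 1. Weighting by $\Lambda$ changes the average of $k-2\ell$ from zero to $O(\eta)$. The term then contributes $O(\eta N^{-1/2})=O(\zeta^2)$.

Apply Lemma 6.3 to $\Lambda I(\xi_D\in\mathcal B,|W|\le\ell)$ and to $\Lambda I(\xi_D\in\mathcal B)$, each divided by $\sup_{\mathcal B}\Lambda$. Their upper level sets are convex. With $K=c_N\int_{\mathcal B}\Lambda\,d\nu_D$, we obtain

$$P(\Xi_D\in\mathcal B,\ |W|\le\ell)=K[1-\alpha+O(\zeta^2)]+O(e^{-\sqrt N/8}),$$

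$$P(\Xi_D\in\mathcal B)=K[1+O(\zeta^2)]+O(e^{-\sqrt N/8}).$$

Because $\zeta$ is small, these relations prove (6.4).

*Step 5: Summation.* Take expectations in (6.4), and sum over the $O(N^{q+m})$ bases and cubes. By Lemma 6.2, the events $\{\Xi_D\in\mathcal B\}$ partition the sample space up to a null set. The coverage error is therefore at most $CE\min(1,\zeta^2)+C/N$, where $\zeta$ is evaluated at the realized basis and cube.

There, $|V|\le C(G+N\max_i|e_i|)$. Hence

$$\zeta^2\le C\big(N^{-1}+\Delta^2+N\max_ie_i^4+G^4/N^3\big).$$

The theorem follows from (6.2). Q.E.D.

### 6.3 Proofs of Theorems 3.2–3.4

*Proof of Theorem 3.2:* By Lemma 6.1, we may condition on regressors that satisfy Assumption 1. Put $\omega=G/n$. If $\omega\le c_1$, Lemma 6.4 gives $\hat\gamma-\gamma_0=O(\omega)$. Then

$$e_i=fZ_i'(\hat\gamma-\gamma_0)+O(\omega^{1+\beta}),$$

and so

$$\min(1,\Delta^2+n\max_ie_i^4)\le Cn\omega^{2+2\beta}.$$

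The last inequality is trivial if $\omega>c_1$. By (6.2), its right-hand side has expectation $O(n^{-\beta})$. Apply Theorem 3.1. The set $\mathcal C$ is an interval by the convexity argument of Section 2.1. Q.E.D.

*Proof of Theorem 3.3:* Condition on the observations with $|X_i-x|_\infty>\bar h$, which fixes $h$. Condition also on which observations fall in the window. These $N$ observations are a random sample from the distribution restricted to the window.

*The design.* Because $h\le1/2$, the density of $U_i$ is bounded below on at least one of the $2^d$ unit cubes that have a vertex at the origin. It suffices to verify (3.1) for the uniform distribution on each such cube.

Let $D(u)\in\mathbb R^m$ be the vector of nonconstant monomials. No nonzero linear combination of them is constant, so their partial derivatives at suitable points span $\mathbb R^m$. The polynomial map $(u_1,\dots,u_m)\mapsto\sum_jD(u_j)$ thus has full rank somewhere, and hence almost everywhere. The sum of $m$ independent copies of $D(U)$ therefore has a density. By the Riemann–Lebesgue lemma, the characteristic function of $D(U)$ tends to zero.

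The discussion after Lemma 6.1 now gives (3.1). At a cost of $Ce^{-cN}$, we may condition on a design that satisfies Assumption 1, in case (b).

*The approximation.* Put $p=M$ for the method of Section 2.1. Separate the Taylor terms of $g$ of degree at most $p$ by writing

$$g(X_i)=g(x)+Z_i'\gamma_0+b_i,\qquad b_i=b^\dagger(U_i)+O(h^s).$$

Here $b^\dagger$ collects any Taylor terms of degrees $p+1,\dots,\lceil s\rceil-1$. Since $s\le M+1\le2p+2$, we have $b_i=O(h^{s/2})$.

Let $f^\dagger(U_i)$ be the Taylor polynomial of $f$ at $x$, so that $f(X_i)=f^\dagger(U_i)+O(h^{s/2})$. It is constant for the method of Section 2.1. Otherwise its degree is at most $\lceil s/2\rceil-1\le p$.

In both cases, $f^\dagger(U_i)-f(x)$ and the components of $f^\dagger(U_i)Z_i$ are linear combinations of the components of $D_i$. The same is true of $f^\dagger(U_i)b^\dagger(U_i)$ up to $O(h^{M+1})$, because it is a polynomial in $hU_i$ with bounded coefficients and no constant term.

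Set $\omega=h^{s/2}+G/N$ and $u=\theta-g(x)$. If $\omega+|u|$ is below a small constant, Lemma 6.4 gives $\hat\gamma(\theta)-\gamma_0=O(\omega+|u|)$. Assumption 2 and the preceding observations then yield

(6.10) $\quad e_i(\theta)=F\big(u+Z_i'[\hat\gamma(\theta)-\gamma_0]-b_i\mid X_i\big)-\tau=f(x)u+D_i'b(\theta)+O[(\omega+|u|)^2]$

for some vector $b(\theta)$. Also, $\max_i|e_i(\theta)|\le C(\omega+|u|)$.

Taking $u=0$ gives $\min(1,\Delta^2+N\max_ie_i^4)\le CN\omega^4$. This inequality is trivial if $\omega$ is not small.

At $\theta=g(x)$ we also have $|\sum(a_i-\tau)|\le CN\omega$. Failure of (2.4) therefore implies $N\omega^4\ge c$, which has probability at most $CE(N\omega^4)$. By Theorem 3.1 and (6.2), the coverage error given $N$ and $h$ is at most

(6.11) $\quad C[(N+1)^{-1}+Nh^{2s}].$

*Averaging over $N$.* Let $P_h\asymp h^d$ be the probability of a window of radius $h$. Let $n_1$ be the number of observations within distance $\bar h$ of $x$. Given the other observations, $N$ is binomial with parameters $n_1$ and $P_h/P_{\bar h}$. Its conditional mean is $n_1P_h/P_{\bar h}$, and the conditional mean of $(N+1)^{-1}$ is at most $P_{\bar h}/[(n_1+1)P_h]$.

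By Chebyshev's inequality, $nP_{\bar h}/2\le n_1\le2nP_{\bar h}$ except with probability at most $C/(n\bar h^d)\le CE(nh^d)^{-1}$. Averaging (6.11) proves the theorem. Q.E.D.

*Proof of Theorem 3.4:* With probability approaching 1, $N\asymp nh^d$ and Assumption 1 holds. Condition on $h$ and the design, and keep the notation of the preceding proof. Since $Nh^{2s}\to0$, we have $\omega=o_p(N^{-1/4})$.

Regard the objective as a function of $(\theta,\gamma)$. At $(\theta,\hat\gamma(\theta))$ it has the subgradient $(\sum(a_i-\tau),0)$. For $\theta\in\mathcal C(x)$, the norm of this subgradient is $O(N^{1/2})$ for the method of Section 2.1 and at most $N/\log N$ for that of Section 2.2. By Lemma 6.4, with probability approaching 1, every $\theta\in\mathcal C(x)$ has $|u|\le C/\log N$.

Consider this range of $u$. Almost surely, no fit has more than $q+1$ zero residuals. Apart from these, $a_i=I(\varepsilon_i\le u+Z_i'[\hat\gamma(\theta)-\gamma_0]-b_i)$. Apply (6.1) to the differences between these indicators and $I(\varepsilon_i\le0)$, weighted by $w_i$. The envelopes are $CI(|\varepsilon_i|\le C/\log N)$. Uniformly in $\theta$, this gives

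$$W(\theta)=\sum_iw_i[I(\varepsilon_i\le0)-\tau]+\sum_iw_ie_i(\theta)+o_p(N^{1/2}).$$

Now $\sum w_iD_i=0$ and $\sum w_i=\sum w_i^2$. Hence (6.10) implies

$$W(\theta)=f(x)\Big(\sum_iw_i^2\Big)\big[\theta-\bar g(x)+o_p(N^{-1/2}+|u|)\big].$$

Moreover, $\hat p_i-\tau=O(\omega+|u|)$, so $\hat\sigma^2=\tau(1-\tau)(\sum w_i^2)[1+o_p(1)]$. Because $\bar g(x)-g(x)=O_p(N^{-1/2})$, it follows that

$$\frac{W(\theta)}{\hat\sigma}=[1+o_p(1)]\,\frac{\theta-\bar g(x)}{s_n(x)}+o_p(1)$$

uniformly over the range.

Finally, when $|\theta-\bar g(x)|\le zs_n(x)$, we have $|\sum(a_i-\tau)|\le CN(\omega+|u|)=o_p(N^{3/4})$. Thus (2.4) holds there with probability approaching 1. Both inclusions follow. Q.E.D.
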